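# How much white noise reproduces a discretely observed geometric Brownian motion below smoothness one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ equidistant observations of a geometric Brownian motion whose deterministic volatility is bounded above and away from zero and is Hölder continuous with exponent $\beta<1/2$. We determine the sample size $N$ that the log-variance white noise model needs to reproduce these observations with vanishing Le Cam deficiency. For $1/4\le\beta<1/2$ the threshold is $(1-2\beta)\,n\log n$, with this exact constant. For $\beta<1/4$ the necessary and sufficient condition is $N/n^{1/2+1/(8\beta)}\to\infty$. Conversely, the prices reproduce the white noise model if and only if $N=o(n^{2\beta})$.

## 1 Introduction

The Black–Scholes model with time-dependent volatility describes a stock price by

$$dS_t=\sigma(t)S_t\,dW_t,\qquad S_0=1,\quad t\in[0,1].$$

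Let $\mathcal E_n$ be the experiment of observing $S_{i/n}$, $i=1,\dots,n$. For fixed $0<\varepsilon<B$ and $L>0$, the parameter space is

$$\mathcal H_\beta=\{\sigma:[0,1]\to[\varepsilon,B]\ :\ |\sigma(s)-\sigma(t)|\le L|s-t|^\beta\}.$$

Let $\mathcal G_N$ be the experiment of observing

$$dX_t=\frac1{\sqrt2}\log\sigma^2(t)\,dt+\frac1{\sqrt N}\,dW_t .$$

Butucea and Nussbaum [5], building on Grama and Nussbaum [7], showed that $\mathcal E_n$ and $\mathcal G_n$ are asymptotically equivalent for $\beta\in(1/2,1]$. We have made two adjustments to their statement. The upper bound $B$, which their proof uses, is made explicit. Also, $\log\sigma^2$ replaces the printed $\log\sigma$, as the Fisher information requires.

For $\beta<1/2$ equivalence fails, since the prices miss oscillations between observation times. One might still expect the white noise model to be the more informative experiment, at least after multiplying its sample size by a constant. We show that this is false and find what is needed instead. Write $\delta(\mathcal E,\mathcal F)$ for the deficiency, which is small when $\mathcal E$ can reproduce $\mathcal F$, and let $N=N_n$.

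- For $1/4\le\beta<1/2$ and any fixed $\eta\in(0,1)$,
$$\delta(\mathcal G_N,\mathcal E_n)\to\begin{cases}1&\text{if }N\le(1-\eta)(1-2\beta)\,n\log n,\\ 0&\text{if }N\ge(1+\eta)(1-2\beta)\,n\log n.\end{cases}$$
- For $0<\beta<1/4$, $\delta(\mathcal G_N,\mathcal E_n)\to0$ if and only if $N/n^{1/2+1/(8\beta)}\to\infty$.
- For $0<\beta<1/2$, $\delta(\mathcal E_n,\mathcal G_N)\to0$ if and only if $N=o(n^{2\beta})$.

The $n\log n$ lower bound holds for every Gaussian shift whose mean vectors are at most as far apart as those of $\mathcal G_N$. It comes from the largest returns, whose scores have exponential tails. The polynomial threshold has a different cause: a return depends on the average of $\sigma^2$, whereas $\mathcal G_N$ measures averages of $\log\sigma^2$.

Nonequivalence at equal sample sizes is known in related models. See Brown and Low [3], Brown and Zhang [4], and Efromovich and Samarov [6], who use quadratic functionals below smoothness $1/4$. Ray and Schmidt-Hieber [14] give the order of the Le Cam distance between density estimation and white noise for $1/2<\beta\le1$. The value of additional observations was studied by Le Cam [11] and by Low and Zhou [13]. Closest to our constructions are Lou, Bresler and Pananjady [12]. They turn one Gaussian observation into a non-Gaussian one, at a cost in signal-to-noise ratio that is polylogarithmic in the accuracy. We know of no earlier determination of the thresholds above.

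Several tools are borrowed. Correcting a signed kernel to a Markov kernel follows [12], and rejection sampling is used for reductions in [2]. Lower bounds from many independent signs go back to [4]. The mixture in Theorem 3 is the classical one for quadratic functionals [1, 8]. Our truncation of a cubic term is modelled on [10, 15].

Section 2 collects notation and tools. Section 3 contains three lemmas, followed by the theorems.

## 2 Notation, definitions

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E=(P_\sigma)$ and $\mathcal F=(Q_\sigma)$, put $\delta(\mathcal E,\mathcal F)=\inf_K\sup_\sigma\|KP_\sigma-Q_\sigma\|$, the infimum being over Markov kernels. The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$ is subadditive on products and satisfies

$$\|P-Q\|^2\le H^2(P,Q)\le\int (p-q)^2/q .\tag{1}$$

To reproduce $n$ independent observations, it is therefore enough to make the right side $o(1/n)$ for each.

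Throughout, $\ell=\log n$, $n$ is large, and $\xi$ is standard normal. All constants and $O,o$ terms are uniform in $\sigma$ and in the observation index. We write $f=\log\sigma^2$, which is bounded and $\beta$-Hölder uniformly on $\mathcal H_\beta$. Put $f_0=\log(\varepsilon B)$. Every $f$ for which $f-f_0$ has a small enough supremum and Hölder constant comes from some $\sigma\in\mathcal H_\beta$.

**Cell averages.** The cells are $I_i=[(i-1)/n,i/n)$. When a cell is fixed we drop $i$ and write $\langle g\rangle=n\int_{I_i}g$. A *resolution* is a number $J=n2^j$ with $j\ge0$. We denote by $g_J$ the step function of averages of $g$ over $J$ equal intervals. Put

$$v=\langle e^f\rangle,\qquad\theta=\log v,\qquad v_J=\langle e^{f_J}\rangle .$$

For resolutions $J\le J'$,

$$0\le v/v_J-1=\tfrac12\langle(f_{J'}-f_J)^2\rangle+O\big(J'^{-2\beta}+n^{-\beta}J^{-2\beta}\big),\tag{2}$$

and the same expansion holds for $\log(v/v_J)$. To see this, expand $e^{f-f_J}$ to second order. The linear term integrates to zero, $f-f_J=O(J^{-\beta})$, and $e^{f_J}/v_J=1+O(n^{-\beta})$ on the cell.

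**The scale family.** Let $P_u$ be the law of $e^u\xi^2/2$, with density $p_u$. Then $P_0(x,\infty)\le e^{-x}$ and

$$p_0(x)=(\pi x)^{-1/2}e^{-x},\qquad p_u(x)/p_0(x)=\exp\{-u/2+x(1-e^{-u})\}.\tag{3}$$

Also $H^2(P_u,P_{u'})\le C(u-u')^2$. The Laguerre generating function gives, for $|u|<1$,

$$p_{\log(1+u)}/p_0=1+\sum_{r\ge1}u^r\mathcal L_r\quad\text{in }L^2(P_0).\tag{4}$$

Here $\mathcal L_r$ is a polynomial of degree $r$ with mean zero and norm at most $1$, and $\mathcal L_1(x)=x-1/2$.

**Copies and pilots.** A *copy of variance $\nu$* is an observation of $f\,dt+\sqrt\nu\,dW$. Thus $\mathcal G_N$ is a copy of variance $2/N$. By sufficiency, a copy of variance $\nu$ can be split into independent copies of any variances $\nu_j$ with $\sum1/\nu_j\le1/\nu$. The same holds for a single normal observation.

Average a copy over $\lceil\nu^{-1/(2\beta+1)}\rceil$ equal intervals and clip the result to $[\log\varepsilon^2,\log B^2]$. This gives a *pilot* $\hat f$ such that, with probability tending to one uniformly as $\nu\to0$,

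$$\|\hat f-f\|_\infty\le C\nu^{\beta/(2\beta+1)}\sqrt{\log(1/\nu)} .\tag{5}$$

Whenever a pilot is used, we condition on it and assume (5). This costs $o(1)$ in total variation.

**Signed kernels.** Suppose $\int\Psi(y,x)P(dx)=1$ for every $y$. The Markov kernel with $P$-density $\Psi_+/\int\Psi_+dP$ is at $L^1(P)$-distance at most $2\int\Psi_-dP$ from $\Psi$. Apply it to a random $Y$. Since $\Psi_-\le|\Psi-1|^m$ for $m\ge1$, the density of the output differs in $L^1(P)$ from $\mathbb E\Psi(Y,\cdot)$ by at most

$$2\,\mathbb E\int|\Psi(Y,x)-1|^mP(dx).\tag{6}$$

## 3 Deficiency results

We first remove the drift, which needs no smoothness.

**Lemma 1** *The experiment $\mathcal E_n$ is asymptotically equivalent to observing independent $V_i\sim P_{\theta_i}$, $i=1,\dots,n$.*

**Proof.** The normalized log-returns $Z_i$ are independent with laws $N(-v_i/(2\sqrt n),v_i)$. The likelihood ratio with respect to $N(0,v)$ is $\exp\{-z/(2\sqrt n)-v/(8n)\}$, so $(|Z_i|)$ is sufficient. For $|Z_i|$ the ratio is $\cosh(z/(2\sqrt n))e^{-v/(8n)}$, whose variance is $\cosh(v/(4n))-1=O(n^{-2})$. Apply (1) and take $V_i=Z_i^2/2$. ■

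From now on we identify $\mathcal E_n$ with this experiment. The next lemma supplies nearly unbiased statistics that are bounded, and so can be inserted into probabilities.

**Lemma 2** *(a) Given $y\sim N(h,s^2)$ with $s$ known, there are statistics $T_1,T_2,T_3$ with $|T_j|\le Cs^j$ and $|\mathbb ET_j-h^j|\le Ch^4s^{j-4}$.*

*(b) Let $J<J'$ be resolutions, $e=\frac12\langle(f_{J'}-f_J)^2\rangle$ and $s=\nu\sqrt{nJ'}$. From a copy of variance $\nu$, restricted to the cell, one can compute $T$ with $|T|\le Cs$ and $|\mathbb ET-e|\le Ce^2/s$.*

**Proof.** (a) Let $He_r$ denote the Hermite polynomials. For bounded $b$, the $r$-th derivative of $\mu\mapsto\mathbb Eb(\xi+\mu)$ is bounded and equals $\mathbb E\,b(\xi)He_r(\xi)$ at zero. These functionals of $b$ are linearly independent for $r=0,\dots,3$. Hence there are bounded $b_j$ with $\mathbb Eb_j(\xi+\mu)=\mu^j+O(\mu^4)$. Take $T_j=s^jb_j(y/s)$.

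(b) The Haar coefficients in the cell between resolutions $J$ and $J'$ give a chi-square variable $Q$ with $D=(J'-J)/n\asymp J'/n$ degrees of freedom and noncentrality $\rho=2e/(n\nu)$. Let $F(\rho)=\mathbb P(Q>D)$, let $g_k$ be the central $\chi^2_k$ density, and let $\Pi$ be Poisson with mean $\rho/2$. The Poisson mixture representation and the identity $2g'_{k+2}=g_k-g_{k+2}$ give

$$F'(\rho)=\mathbb E\,g_{D+2+2\Pi}(D),\qquad F''(\rho)=-\mathbb E\,g'_{D+4+2\Pi}(D).$$

By Stirling's formula, $F'(0)\asymp D^{-1/2}$. By Fourier inversion, $|g_k'|\le\int|t|(1+4t^2)^{-k/4}dt=1/(k-4)$ for $k>4$, so $|F''|\le1/D$. Take

$$T=\frac{n\nu}{2F'(0)}\big(\mathbf 1\{Q>D\}-F(0)\big).\qquad■$$

Let $Y\sim N(h,s^2I_D)$ with $s$ known. For a polynomial $q$, denote by $\hat q$ the unique polynomial with $\mathbb E\hat q(Y)=q(h)$ for all $h$.

**Lemma 3** *Fix $c>0$ and let $q$ have degree at most three. There is a Markov kernel acting on $Y$ whose output is within $Cn^{-2}$ of $P_{\log(1+q(h))}$ in total variation whenever*

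$$|q(h)|\le n^{-c},\qquad\mathbb E\hat q(Y)^2\le\ell^{-6},\qquad n\ge n_0 .$$

*The constants $C$ and $n_0$ depend only on $c$.*

**Proof.** Put $R=\lceil2/c\rceil$ and consider, with respect to $P_0$, the signed kernel

$$\Psi(y,x)=1+\sum_{r=1}^R\widehat{q^r}(y)\,\mathcal L_r(x).$$

By (4), $\mathbb E\Psi(Y,\cdot)$ is within $Cn^{-2}$ of the required density in $L^1(P_0)$.

For any polynomial $q$, the Hermite expansion gives $\mathbb E\hat q^2=\sum_js^{2j}\|\nabla^jq(h)\|_{HS}^2/j!$. Leibniz' rule then yields $\|\widehat{q^r}\|_2\le C\|\hat q\|_2^r$ for $r\le R$, with $C$ independent of $D$ and $s$.

A polynomial $F$ of degree $d$ in Gaussian variables satisfies $\|F\|_m\le m^{d/2}\|F\|_2$ for $m\ge2$ [9, Chapter 5]. Also $\|\mathcal L_r\|_m\le Cm^r$ for $r\le R$. Taking $m=\ell$,

$$\|\Psi-1\|_\ell\le C\sum_{r=1}^R\ell^{3r/2}\,\ell^{-3r}\,\ell^{r}\le e^{-2}.$$

So (6) is at most $2n^{-2}$. ■

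Our first theorem covers $\mathcal G_N$, and also other link functions and nonlocal maps.

**Theorem 1** *Let $0<\beta<1/2$, $0<\eta<1$ and $N\le(1-\eta)(1-2\beta)\,n\log n$. Let $\mathcal F_n$ be a standard Gaussian shift on a Hilbert space, with means $\Gamma_n(\sigma)$ satisfying*

$$\|\Gamma_n(\sigma)-\Gamma_n(\sigma')\|^2\le\frac N2\int_0^1(\log\sigma^2-\log\sigma'^2)^2\,dt,\qquad\sigma,\sigma'\in\mathcal H_\beta .$$

*Then $\delta(\mathcal F_n,\mathcal E_n)\to1$.*

**Proof.** We may assume $N=(1-\eta)(1-2\beta)n\ell$. Fix a small $\kappa>0$. Choose a Lipschitz function $\psi$ on $\mathbb R$, supported in $[0,1]$, with $\int\psi=1$ and $\int\psi^2\le1+\kappa$. For independent uniform signs $\omega_i$, set

$$f(t)=f_0+a\sum_{i=1}^n\omega_i\psi(nt-i+1),\qquad a=cn^{-\beta}.$$

For small $c$ these functions come from $\mathcal H_\beta$, and $\theta_i=f_0+a\omega_i+O(a^2)$. Put

$$x=(1-\kappa)(1-2\beta)\ell,\qquad p=P_0(x,\infty).$$

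Then $p\sim p_0(x)$, $\log(1/p)\sim x$ and $npa^2\to\infty$. The decision problem is to find a set $A\subset\{1,\dots,n\}$ such that

$$|A|\le(1+\kappa)np,\qquad\sum_{i\in A}\omega_i\ge(1-\kappa)npax.\tag{7}$$

*The prices succeed.* Take $A=\{i:V_i>xe^{f_0}\}$. For $|u|\le2a$, the derivative of $u\mapsto P_u(x,\infty)$ is $xe^{-u}p_0(xe^{-u})=(1+o(1))xp$. Thus $|A|$ has mean $(1+o(1))np$, and $\sum_A\omega_i$ has mean $(1+o(1))npax$. Both have variance at most $2np$. By Chebyshev's inequality, (7) holds with probability tending to one.

*The Gaussian shift fails.* Let $\mathcal D$ be generated by its observation and any independent randomization, and let $A$ be $\mathcal D$-measurable. We may replace $A$ by the empty set when $|A|>(1+\kappa)np$. Define

$$M_i=\mathbb E[\omega_i\mid\mathcal D,\omega_1,\dots,\omega_{i-1}],\qquad M_i^*=\mathbb E[\omega_i\mid\mathcal D,(\omega_j)_{j\ne i}].$$

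The variables $\mathbf 1\{i\in A\}(\omega_i-M_i)$ are martingale differences. Hence

$$\sum_{i\in A}(\omega_i-M_i)=O_P(\sqrt{np})=o_P(npax).$$

Given $(\omega_j)_{j\ne i}$, the two possible mean vectors are at some distance $2\mu_i\le2\mu$, where $\mu^2=(1+\kappa)Na^2/(2n)$. So $M_i^*$ has the law of $\tanh(\mu_i(\mu_i\omega_i+\xi))$, which is at most $\mu(\mu+\xi)_+$. Put $z=\sqrt{2\log(1/p)}$. Since $M_i$ is a conditional expectation of $M_i^*$, Jensen's inequality gives

$$\mathbb E\big(M_i-\mu(\mu+z)\big)_+\le\mu\,\mathbb E(\xi-z)_+\le\mu p .$$

Therefore $\sum_AM_i\le\mu(\mu+z)|A|+O_P(n\mu p)$. As $\mu\asymp a\sqrt\ell\to0$, we obtain

$$\frac1{npax}\sum_{i\in A}\omega_i\le(1+\kappa)\frac{\mu z}{ax}+o_P(1)=(1+\kappa)\sqrt{\frac{(1+\kappa)(1-\eta)}{1-\kappa}}+o_P(1).$$

For small $\kappa$ the constant on the right is below $1-\kappa$. So the probability of (7) tends to zero, uniformly over all procedures. The difference of the two success probabilities is a lower bound for the deficiency. ■

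The constant in Theorem 1 is attained down to and including $\beta=1/4$.

**Theorem 2** *Let $1/4\le\beta<1/2$ and $\eta>0$. If $N\ge(1+\eta)(1-2\beta)\,n\log n$, then $\delta(\mathcal G_N,\mathcal E_n)\to0$.*

**Proof.** Assume $\eta\le1$. Split the observation into a main copy of variance $2/N_0$, where $N_0=(1+\eta/2)(1-2\beta)n\ell$, and five auxiliary copies of variance $\nu\asymp1/(n\ell)$. The main copy will generate large values of $V_i$. Small values will come from auxiliary copies.

*Step 1: blocks.* Group consecutive cells into blocks of between $\ell^6$ and $2\ell^6$ cells. Use the first auxiliary copy for a pilot. In a given block, let $g$ be the value of the pilot at the left endpoint and $\bar f$ the average of $f$. For a cell in this block put

$$b=\bar f-g,\qquad r=\langle f\rangle-\bar f,\qquad h=b+r,\qquad u=\theta-g .$$

It suffices to generate a variable with law close to $P_u$ and multiply it by $e^g$. By (5) and (2),

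$$|b|,|h|\le\gamma:=n^{-\beta/(2\beta+1)}\ell,\qquad|r|\le a:=C(\ell^6/n)^\beta,\qquad u=h+O(n^{-2\beta}).$$

Because $\beta<1/2$, the ratio $\gamma^2/a$ is bounded by a negative power of $n$. Because $\beta\ge1/4$, we have $na^4\le C\ell^6$ and $\gamma^4\le n^{-2/3}\ell^4$.

The cell averages of the main copy have variance $\tau^2=2n/N_0$. Subtract their block mean, and add to all of them one independent centred normal variable with the same variance as that mean. This gives independent $y\sim N(r,\tau^2)$, one per cell. In the same way, the second auxiliary copy gives independent $y'\sim N(r,n\nu)$.

From the third auxiliary copy, take the block average and split it into $\lceil\ell\rceil$ independent *clones* $N(b,s^2)$, where $s\asymp\ell^{-3}$. For the moment, suppose that every cell has a clone of its own. Step 5 removes this assumption.

*Step 2: proposing a large value.* Put

$$x_0=(20/\eta)\log\ell,\qquad x_1=(1-2\beta)\ell+x_0,\qquad x_2=2\ell .$$

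Then $\tau^2x_1/2\le1-\eta/4$. The variable $1/2+y/\tau^2$ has density

$$\varphi(x)\exp\{r(x-\tfrac12)-r^2/(2\tau^2)\},$$

where $\varphi$ is the $N(1/2,\tau^{-2})$ density. On $(x_0,x_1]$,

$$p_0(x)/\varphi(x)\le C\sqrt\ell\,e^{-\eta x/4}=o(1).$$

With probability $\alpha=2P_0(x_1,x_2]$, propose a draw from $P_0$ conditioned on $(x_1,x_2]$. Otherwise compute $x=1/2+y/\tau^2$. If $x\in(x_0,x_1]$, propose it with probability $2p_0(x)/((1-\alpha)\varphi(x))$. In all other cases make no proposal.

The proposal has subprobability density $2p_0\Lambda$ on $(x_0,x_2]$. Here $\Lambda=\exp\{r(x-\frac12)+O(\ell a^2)\}$ on $(x_0,x_1]$, and $\Lambda=1$ on $(x_1,x_2]$.

*Step 3: accepting it.* For $x\le x_2$, formula (3) and Cauchy's estimates give

$$p_b(x)/p_0(x)=1+\sum_{j=1}^3c_j(x)b^j+O(\ell^4b^4),\qquad|c_j(x)|\le C\ell^j .$$

By Lemma 2(a), form statistics $T_j$ for $b^j$ from the clone, and $T'$ for $r$ from $y'$. Accept the proposal $x$ with probability

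$$\frac12\Big(1+\sum_{j=1}^3c_j(x)T_j-xT_1T'\Big).$$

This lies in $[0,1]$, since $|T_j|\le C\ell^{-3j}$ and $|T'|\le C\ell^{-1/2}$. Its expectation is $\frac12(p_b/p_0-xbr+O(a^2))$. Since $p_b/p_0=1+O(\ell\gamma)$, accepted values have subprobability density

$$t(x)=p_b(x)\Lambda(x)\big(1-xbr+O(a^2)\big),\qquad x_0<x\le x_2 .$$

On the other hand, $u-b=r+O(a^2)$, so (3) gives

$$\log(p_u/p_b)=r(x-\tfrac12)-xbr+O(\ell a^2).$$

Thus $t/p_u=1+O(\ell a^2)$ on $(x_0,x_1]$, and $t/p_u=1+O(\ell a)$ on $(x_1,x_2]$. Set $t=0$ beyond $x_2$. Using $p_u\le2p_0$ up to $x_2$ and $P_u(x_2,\infty)\le n^{-3/2}$, we get

$$\int_{x_0}^\infty\frac{(t-p_u)^2}{p_u}\le C\ell^2\big(a^4e^{-x_0}+a^2e^{-x_1}\big)+n^{-3/2}\le\frac{C\ell^{-12}}n .\tag{8}$$

In particular, the probability that a value is accepted is $P_u(x_0,\infty)+o(n^{-1/2})$.

*Step 4: small values.* Let $q_u$ be the density of $P_u(\cdot\mid[0,x_0])$ with respect to $P_0(\cdot\mid[0,x_0])$. It is analytic and bounded for complex $|u|\le c/x_0$. Hence

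$$q_u(x)=1+\sum_{j=1}^3\rho_j(x)u^j+O(x_0^4u^4),\qquad|\rho_j|\le Cx_0^j,$$

and each $\rho_j$ has mean zero. Take a resolution $J'\asymp n\ell$. By (2),

$$u=h+e+O\big((n\ell)^{-1/2}\big),\qquad e=\tfrac12\langle(f_{J'}-f_n)^2\rangle=O(n^{-1/2}).$$

Apply Lemma 2(a) to the fourth auxiliary copy to get statistics $\tilde T_j$ for $h^j$. Apply Lemma 2(b) to the fifth to get $\tilde T$ for $e$. In both cases $s\asymp\ell^{-1/2}$.

If no value was accepted in Step 3, draw from the density

$$1+\sum_{j=1}^3\rho_j(x)\tilde T_j+\rho_1(x)\tilde T$$

with respect to $P_0(\cdot\mid[0,x_0])$. It is nonnegative because $x_0\ell^{-1/2}\to0$. Its expectation differs from $q_u$, uniformly in $x$, by

$$O\big(x_0(n\ell)^{-1/2}+\ell^C(\gamma^4+\gamma n^{-1/2})\big)=o(n^{-1/2}).$$

So the final output has density $p_u(1+o(n^{-1/2}))$ on $[0,x_0]$. Together with (8), this makes the right side of (1) $o(1/n)$. The outputs of different cells are independent.

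*Step 5: the supply of clones.* A clone is needed only when a proposal is made, and proposals are independent of the clones. Give the $j$-th clone of a block to its $j$-th proposal. The expected number of proposals in a block is at most $C\ell^6e^{-x_0}\le e^{-2}$. Proposals occur independently, so the block runs out of clones with probability at most $e^{-2\ell}=n^{-2}$. The actual procedure is therefore within $1/n$ in total variation of the one just analysed. ■

Below $1/4$ the cost becomes polynomial, and the threshold has no logarithmic factor.

**Theorem 3** *Let $0<\beta<1/4$ and $N_*=n^{1/2+1/(8\beta)}$. Then $\delta(\mathcal G_N,\mathcal E_n)\to0$ if and only if $N/N_*\to\infty$.*

**Proof.** Put $J_*=n^{1/(4\beta)}$. Then $J_*^{-2\beta}=n^{-1/2}$ and $N_*^2=nJ_*=J_*^{1+4\beta}$.

*Necessity.* Suppose $N\le C_0N_*$ along a subsequence. Fix $A\ge1$ and let $J\sim AJ_*$ be a multiple of $n$. Compare $f=f_0$ with the uniform mixture over signs of

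$$f(t)=f_0+b\,\omega_j\sin(2\pi Jt),\qquad\frac{j-1}J\le t<\frac jJ,\qquad b=cJ^{-\beta}.$$

For every choice of signs, all $\theta_i$ equal $f_0+\log\int_0^1e^{b\sin2\pi t}dt=f_0+(1+o(1))b^2/4$. Since $\sqrt n\,b^2\to c^2A^{-2\beta}$, the central limit theorem for $\sum V_i$ shows that the two hypotheses are at distance at least $c'A^{-2\beta}-o(1)$ in $\mathcal E_n$.

In $\mathcal G_N$, the chi-square divergence of the mixture from the null is

$$\cosh(\mu^2)^J-1\le e^{J\mu^4/2}-1,\qquad\mu^2=Nb^2/(4J).$$

Here $J\mu^4\le CA^{-1-4\beta}$, so the distance in $\mathcal G_N$ is at most $CA^{-1/2-2\beta}$. The constants $c'$ and $C$ do not depend on $A$. Twice the deficiency is at least the difference of the two distances, which is bounded away from zero for a large fixed $A$.

*Sufficiency.* Write $N=\lambda N_*$. By adding noise we may assume $\lambda\to\infty$ and $\lambda\le\ell$. Split the observation into four copies of variance $\nu=8/N$. Choose resolutions $J_1\le J_2\le J_3\le J_4$ with

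$$J_1\asymp N_*,\qquad J_3\asymp J_*\ell^{-7},\qquad J_2\asymp\sqrt{J_1J_3},\qquad J_4\asymp\lambda J_* .$$

We first generate two samples with the truncated variance $v_{J_3}$. We then account for the finer scales by choosing between them.

*Step 1: a cubic approximation.* Use the first copy for a pilot, and put $g=\hat f_{J_1}$ and $h=f-g$. By (5),

$$\|h\|_\infty\le\gamma:=N_*^{-\beta/(2\beta+1)}\ell,\qquad\gamma^4=n^{-(4\beta+1)/(4\beta+2)}\ell^4=o(n^{-1/2}).$$

Fix a cell, and let $\hat v=\langle e^g\rangle$ and $w=e^g/\hat v$. Then $v_{J_3}=\hat v\langle we^{h_{J_3}}\rangle$. With $d=h_{J_3}-h_{J_2}$, define

$$q(h)=\Big\langle w\Big(h_{J_3}+\tfrac12h_{J_3}^2+\tfrac16h_{J_2}^3+\tfrac12h_{J_1}d^2\Big)\Big\rangle .$$

The functions $w$ and $h_{J_2}$ are constant on the intervals of resolution $J_2$, on each of which $d$ has mean zero. Therefore

$$\langle wh_{J_3}^3\rangle=\langle wh_{J_2}^3\rangle+3\langle wh_{J_2}d^2\rangle+\langle wd^3\rangle .$$

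Moreover $d=O(J_2^{-\beta})$ and $h_{J_2}-h_{J_1}=O(J_1^{-\beta})$. As $J_1J_2^2\asymp nJ_*^2\ell^{-7}$, we conclude that

$$v_{J_3}/\hat v=1+q(h)+O\big(\gamma^4+J_1^{-\beta}J_2^{-2\beta}\big)=1+q(h)+o(n^{-1/2}).\tag{9}$$

*Step 2: two samples.* Given the pilot, $q$ is a known cubic polynomial in the averages of $h$ at resolution $J_3$ within the cell. A further copy observes these averages with independent normal errors. We have $|q(h)|\le2\gamma\le n^{-1/8}$, and we now bound the variance of $\hat q$ term by term.

For $r\le3$, the unbiased estimator of $\langle wh_J^r\rangle$ is an average of $J/n$ independent terms. Each has variance at most $C(\nu J+(\nu J)^r)$. So the first three terms of $q$ contribute at most

$$C(n\nu+n\nu^2J_3+n\nu^3J_2^2).$$

The last term is an average over $J_1/n$ intervals. On each interval it involves the product of $h_{J_1}$ and the mean of $d^2$. The unbiased estimators of these two factors use orthogonal projections of the noise, so they are independent. The first has second moment at most $1+\nu J_1\le C$. The second is a rescaled and shifted noncentral chi-square with at most $J_3/J_1$ degrees of freedom, and has second moment at most $C(1+\nu^2J_1J_3)$. The last term thus contributes at most $C(n/J_1+n\nu^2J_3)$.

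Since $\nu\le8/N_*$, both $n\nu^2J_3$ and $n\nu^3J_2^2$ are $O(\ell^{-7})$. The other terms are bounded by a negative power of $n$. Hence $\mathbb E\hat q^2\le\ell^{-6}$.

Apply Lemma 3 in each cell to the second and third copies, and multiply the outputs by $\hat v$. By (9), up to a total variation error $o(1)$ in all, we obtain independent variables $V',V''$ in every cell with law $\tilde P=P_{\log v_{J_3}}$.

*Step 3: choosing between them.* Let $2^{j_0}=J_4/J_3\le C\ell^8$. For $1\le j\le j_0$, put

$$e_j=\tfrac12\big\langle(f_{2^{1-j}J_4}-f_{2^{-j}J_4})^2\big\rangle\le C2^{j/2}\lambda^{-2\beta}n^{-1/2}.$$

By (2) and orthogonality, $u=v/v_{J_3}-1$ is nonnegative and equals $\sum_je_j+o(n^{-1/2})$. Lemma 2(b), applied to the fourth copy, gives statistics $T_j$ with

$$|T_j|\le C2^{-j/2}\lambda^{-1/2},\qquad\bar e_j:=\mathbb ET_j=e_j+O(\ell^C/n).$$

Let $\phi_j(x)=\min(x/\hat v,4j)$. Output $V'$ with probability

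$$\frac12+\frac12\sum_{j=1}^{j_0}T_j\big(\phi_j(V')-\phi_j(V'')\big),$$

and output $V''$ otherwise. This is a probability, because $\sum_j4j|T_j|\le C\lambda^{-1/2}\to0$. By symmetry, the output has $\tilde P$-density

$$1+\sum_j\bar e_j\Big(\phi_j-\int\phi_j\,d\tilde P\Big).$$

By (4), the required law $P_\theta$ has $\tilde P$-density $1+u(x/v_{J_3}-\frac12)$, up to $O(u^2)$ in $L^2(\tilde P)$. By (3), its density is at least $(1+u)^{-1/2}\ge1/2$.

Since $\hat v/v_{J_3}=1+O(\gamma)$ and $P_0(x,\infty)\le e^{-x}$,

$$\|\phi_j-x/v_{J_3}\|_{L^2(\tilde P)}\le C(\gamma+e^{-2j}).$$

The two densities therefore differ in $L^2(\tilde P)$ by at most

$$C\sum_j|\bar e_j|(\gamma+e^{-2j})+C\Big|u-\sum_j\bar e_j\Big|+Cu^2=o(n^{-1/2}).$$

The cells are independent, so (1) completes the proof. ■

**Remark 1** *The polynomial cost is due to the logarithm in the drift. If one observes $\sigma^2\,dt+N^{-1/2}dW$ instead, then $N=n\log^7n$ suffices for every $0<\beta<1/2$. Indeed, with a pilot $\hat v$, the quantity $q=v/\hat v-1$ is affine in the signal and polynomially small, and $\mathbb E\hat q^2=O(\ell^{-7})$. So Lemma 3 applies directly.*

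We finish with the opposite direction. Its necessity part is the discretization argument of [3].

**Theorem 4** *Let $0<\beta<1/2$. Then $\delta(\mathcal E_n,\mathcal G_N)\to0$ if and only if $N=o(n^{2\beta})$.*

**Proof.** The variances $e^{f_0}$ and $e^{f_0}(1+cn^{-\beta}\sin2\pi nt)$ give the same law to the prices. In $\mathcal G_N$ their mean vectors are at squared distance of order $Nn^{-2\beta}$. This proves necessity.

Now let $N=o(n^{2\beta})$. On $I_i$ we have $f=\theta_i+O(n^{-\beta})$. Replacing $f$ by the step function with values $\theta_i$ changes the law in $\mathcal G_N$ by $O(\sqrt Nn^{-\beta})=o(1)$. By sufficiency, it remains to generate independent $N(\mu\theta_i,1)$ variables, where $\mu^2=N/(2n)\le n^{2\beta-1}$.

The variable $\log V_i-\theta_i$ has a fixed law with all moments finite. So there are fixed polynomials $A_r$ with $\mathbb EA_r(\log V_i)=\theta_i^r$. Choose an integer $R\ge4/(1-2\beta)$ and use, with respect to $N(0,1)$, the signed kernel

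$$\Psi(V,z)=1+\sum_{r=1}^R\frac{\mu^r}{r!}A_r(\log V)\,He_r(z).$$

Its expectation is within $O(\mu^{R+1})$ of $e^{\mu\theta z-\mu^2\theta^2/2}$ in $L^2$. The bound (6) with $m=R$ is $O(\mu^R)$. The error is thus $O(n^{-2})$ in each cell. ■

**Remark 2** *We do not determine the threshold at $\beta=1/2$. Since $\mathcal H_{1/2}\subset\mathcal H_\beta$ for $\beta<1/2$, Theorem 2 shows that $N=\eta\,n\log n$ suffices there for every $\eta>0$.*
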